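# Query-Private Prediction under Adaptive Injections with Subpolynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private prediction when the queries must be protected along with the training set, and an adaptive adversary may inject queries of its own. For general VC classes, known predictors need on the order of $\sqrt T$ examples to answer $T$ queries. To run forever when only a $\gamma$ fraction of the queries is legitimate, they need on the order of $1/\gamma$ examples. Stemmer (2024) asked whether the dependence on $\gamma$ can be improved.

We show that both costs are subpolynomial. For every class of bounded VC dimension and every $c>0$, a sample of size $O(T^c)$ suffices for $T$ adaptive queries, and a sample of size $O(\gamma^{-c})$ suffices forever. The proof rests on two structural facts about VC classes, which together turn adversarially chosen queries into new voters.

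## 1 Introduction

Suppose that a classifier is trained on sensitive data and offered through an interface that labels one query at a time. Publishing the classifier under differential privacy requires finite Littlestone dimension, which rules out even thresholds on the line [ABLMM22]. An interface is less demanding. For a class of VC dimension $d$, a noisy vote among independently trained hypotheses answers $T$ queries from about $d\sqrt T$ examples [DF18, BTT18]. Naor, Nissim, Stemmer and Yan [NNSY23] showed that the interface can run forever by rebuilding its voters from the queries. The queries then act as training data, so they must be kept private too.

That construction trusts every query to come from the training distribution. A public service cannot rely on this, since anyone can probe it and choose each probe after seeing the previous answers. Stemmer [Ste24] therefore introduced *private everlasting robust prediction*, where a query is legitimate with probability $\gamma$ and adversarial otherwise. His generic predictor uses about $d^2/(\alpha^2\gamma\varepsilon^2)$ examples for error $\alpha$ and privacy $\varepsilon$. He obtained polylogarithmic dependence on $1/\gamma$ for rectangles and decision stumps, and left the general case open:

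> *Can every VC class be privately predicted from a sample that grows more slowly than $1/\gamma$?*

The difficulty is that the adversary can spend the privacy budget of the training set before any legitimate query arrives. The predictor then has to rebuild itself from points that the adversary chose and knows, without relying much on any one of them. We show that this is possible.

### 1.1 Main Contributions

In this summary, $d$ and the accuracy and privacy parameters are fixed, and $c>0$ is arbitrary.

- We give a predictor that answers $T$ adaptive queries from $O(T^c)$ examples, protects the examples and the queries, and is accurate in every round (Theorem 7.1). The previous bound for general VC classes was $O(\sqrt T)$.
- We deduce a private everlasting robust predictor with $O(\gamma^{-c})$ examples (Theorem 8.1). This answers Stemmer's question.
- We prove two facts about VC classes. A typical point increases a bounded potential unless accurate hypotheses can be found in isolated sets (Lemma 5.3). Also, the trace of a set from a VC family on an entire block can be predicted exactly from its traces on other blocks (Lemma 5.4).

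The predictors are not computationally efficient, and the hidden constants grow very quickly with $d$, $1/\alpha$ and $1/c$. We do not obtain polylogarithmic dependence on $T$ or $1/\gamma$.

### 1.2 Related Work

**Private prediction.** The closest works are [NNSY23, Ste24] and that of Yan [Yan26]. Yan achieves polylogarithmic dependence on $T$ for oblivious streams, and for halfspaces on adaptive streams. His predictors do not protect queries, and he asks about both query privacy and adaptive streams for general classes. We handle the two requirements together, with a weaker dependence on $T$. As in his oblivious result, the Sauer–Shelah lemma limits the number of costly queries. Sanyal [San26] studies jointly private online prediction for Littlestone classes.

**Learning with injections.** Shattering probabilities, which average the richness of a class over a fresh sample, appear in active learning [Han12]. Goel, Hanneke, Moran and Shetty [GHMS23] use them as a potential for prediction with abstention under injections. Our potential is also an average of this kind. It counts patterns on the recorded queries and increases with time.

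**Tools.** We use thresholded noisy histograms [KKMN09], target charging [CL23], privacy as protection for internal randomness [HKMMS20], and leave-one-out prediction [HLW94]. Section 8 uses the relabeling method of [BNS15], along the lines of [NNSY23, Ste24].

## 2 Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$, and fix a linear order on $\mathcal H$. We take $\mathcal X$ finite to avoid measurability questions. No bound depends on $|\mathcal X|$.

For a measure $\nu$ on $\mathcal X$, write $\nu(g,h)=\nu\{x:g(x)\ne h(x)\}$. The data distribution is $\mathcal D$, and $\nu\le\mathcal D$ is meant pointwise. Distributions $P,Q$ are $(\varepsilon,\delta)$-*close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 2.1 (Cells and covers).** Let $V\subseteq\mathcal H$ and let $W$ be a sequence of points. The *cells* of $(V,W)$ are the $2^{|W|}$ possibly empty sets $\{h\in V:h|_W=y\}$. A set $\Gamma\subseteq V$ is a $(\nu,\eta)$-*cover* of $V$ if every $h\in V$ has some $g\in\Gamma$ with $\nu(g,h)\le\eta$.

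We use the following published results.

**Fact 2.2** (Sauer–Shelah; [Ass83]). The class $\mathcal H$ has at most $(r+1)^d$ restrictions to any $r$ points. The points of $\mathcal X$ have at most $(r+1)^{d^*}$ different label vectors under any $r$ hypotheses, where $d^*=2^{d+1}$.

**Fact 2.3** ([VC71, BEHW89]).

(a) Suppose a family of $[0,2]$-valued functions has polynomially many restrictions to any $r$ points. Then the expected largest gap between empirical and true means on $r$ i.i.d. points tends to zero, at a rate depending only on the polynomial.

(b) With probability at least $1-\xi$ over $r\ge2$ i.i.d. points from $\mathcal D$, all $g,h\in\mathcal H$ satisfy $\mathcal D(g,h)=O((a+d\log r+\log(1/\xi))/r)$, where $a$ is the number of these points on which they disagree.

Call a sequence an $s$-*net* if any two hypotheses that agree on it are within $\mathcal D$-distance $s$. By (b), a sample of size depending only on $d,s,\xi$ is an $s$-net with probability at least $1-\xi$.

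**Fact 2.4** ([CCT16, HWLW17]). For each $v$ there is a $w$ with the following property. Every nonempty finite set family of VC dimension at most $v$ has a member that is distinguished from all other members by its restriction to some set of at most $w$ elements.

**Fact 2.5** ([BNSSSU16]). Let $\varepsilon<1/3$, $\delta<\varepsilon/4$ and $q\ge\varepsilon^{-2}\log(4\varepsilon/\delta)$. If an $(\varepsilon,\delta)$-differentially private algorithm receives $q$ i.i.d. records and outputs a predicate, then the empirical and true means of the predicate are within $18\varepsilon$, except with probability $\delta/\varepsilon$.

All our noisy computations have one of two forms.

**Definition 2.6 (Releases).** Given $\tau\le1/10$ and $\lambda\ge1$, *noise* is a Laplace variable of scale $\tau/\lambda$ conditioned on $[-\tau,\tau]$. A *test* of $a$ against $\theta$ is positive if $a+\text{noise}\ge\theta$. A *histogram* of a nonnegative vector adds independent noise to each nonzero entry, then replaces entries that are at most $2\tau$ by zero. Tests and histograms are called *releases*.

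A histogram moves each entry by at most $3\tau$. The conditioning changes the Laplace law by $e^{-\lambda}$ in total variation. The next lemma is a form of target charging [CL23], which we prove in the version we need.

**Lemma 2.7.** Consider two processes with at most $N$ outputs each. After any common history, suppose that the laws of the next output are $(\varepsilon_t,\delta_0)$-close and that at most one output is declared *free*. Let $\omega\le1/400$. Suppose that always $\varepsilon_t^2\le\omega$, and that the sum of $\varepsilon_t^2$ over steps with non-free output is at most $\omega$ in both processes. Then for $\varepsilon\le1$ the processes are $(\varepsilon,\,2e^{-\varepsilon/(20\sqrt\omega)}+4N\delta_0)$-close.

*Proof.* Two $(\varepsilon_t,\delta_0)$-close laws can be written as $(1-\delta_0)P+\delta_0P'$ and $(1-\delta_0)Q+\delta_0Q'$ with $P,Q$ being $(\varepsilon_t,0)$-close [KOV15]. Replacing them by $P,Q$ at every step accounts for the term $4N\delta_0$.

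Fix a step. Let $Y=dQ/dP-1$, and let $p$ be the $P$-probability of a non-free output. Then $\mathbb E_PY=0$ and $|Y|\le2\varepsilon_t$. The free output therefore contributes at most $2\varepsilon_tp$ to $\mathbb E_P|Y|$, so $\mathbb E_PY^2\le8\varepsilon_t^2p$.

Put $a=1/(20\sqrt\omega)\ge1$. Taylor's theorem gives $(1+Y)^{-a}\le1-aY+2a^2Y^2$, and hence
$$\mathbb E_P(1+Y)^{-a}\le1+16a^2\varepsilon_t^2p.$$
Since $(1+Y)^{-a}\ge0.9$, multiplying by $e^{-40a^2\varepsilon_t^2}$ on non-free outputs lowers this expectation by at least $18a^2\varepsilon_t^2p$. The product of these discounted factors is thus a supermartingale. The $a$-th moment of the full likelihood ratio is at most $e^{40a^2\omega}\le2$. Markov's inequality, applied in both directions, finishes the proof. ∎

## 3 Prediction Framework

### 3.1 Protocol

The predictor receives a sequence $S$ of $n$ labeled examples. In each round $t=1,2,\dots$:

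1. The predictor fixes a hypothesis $h_t:\mathcal X\to\{0,1\}$, which it does not reveal.
2. It receives a query $x_t$, or a blank meaning that there is no query.
3. It answers $h_t(x_t)$ and updates its state.

### 3.2 Objective

**Privacy.** An adversary chooses $S$ and the queries, and sees the answers as they are produced. For one item it supplies two versions. This item is either an example of $S$ or the query of an adaptively chosen *challenge round*. In a challenge round either version may be blank, and the answer is withheld. The predictor is $(\varepsilon,\delta)$-*private* if the adversary's views under the two versions are $(\varepsilon,\delta)$-close.

This is the definition of [NNSY23, Ste24], stated for replacement of an example. To cover addition or removal, first pad $S$ with dummy examples if needed and select $n$ examples in random order.

**Accuracy.** Let $S$ be i.i.d. from $\mathcal D$ and labeled by some $f^\star\in\mathcal H$. The adversary knows $\mathcal D$, $f^\star$ and all past queries and answers. The predictor is $(\alpha,\beta)$-*accurate* if, with probability at least $1-\beta$, we have $\mathcal D(h_t,f^\star)\le\alpha$ in every round.

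With *horizon $T$*, the adversary chooses all $T$ queries. In the *everlasting setting with rate $\gamma$*, the stream is infinite. Each query is independently a fresh draw from $\mathcal D$ with probability $\gamma$, and is otherwise chosen by the adversary.

## 4 Warm-up: Turning Queries into Voters

This section is informal and is not used in the proofs.

### 4.1 Example: thresholds

Suppose that $m$ accurate thresholds vote. Privacy is spent only on queries with a close vote, and about $m^2$ of these can be afforded. Each such query is itself an accurate threshold, whoever chose it. By the time the old voters are exhausted, the adversary has supplied about $m^2$ new ones. Recycling of this kind underlies Stemmer's predictor for rectangles [Ste24].

### 4.2 Beyond thresholds

In general, queries that look typical need not determine an accurate hypothesis. Let the hypotheses be the points of a large finite plane, and let the queries be its lines. Give each line the structure of a new plane, add its lines as queries, and repeat. In a nested sequence of random lines through the target, each line excludes any fixed wrong hypothesis with high probability. Yet many wrong hypotheses survive the whole sequence.

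Here the target is far from all other hypotheses, so almost every small subsample singles it out, and it can be released safely. We show that this phenomenon is general and use it as follows.

- A *student* holds a few recorded queries and obtains hypotheses from isolated subsets of its cells.
- The sample is too small to find these subsets for every student. It serves a few of them, and *teachers* trained on those few serve the rest.
- A small secret group of *helpers*, distributed like the students, decides which queries are worth recording. The helpers need covers of their own cells, which they obtain recursively.

## 5 Two Structural Lemmas

### 5.1 Isolated sets and a potential

**Definition 5.1.** A subset $A\subseteq V$ is $s$-*isolated in $V$* if $\mathcal D(g,h)>s$ for all $g\in A$ and $h\in V\setminus A$. For fixed $s$, the pair $(V,W)$ is $(\nu,\rho)$-*settled* if for every $h\in V$, some cell has a nonempty $s$-isolated subset all of whose members are within $\nu$-distance $\rho$ of $h$.

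For a settled pair, taking one member of each nonempty isolated subset of each cell gives a $(\nu,\rho)$-cover of $V$. The following potential detects pairs that are not settled.

**Definition 5.2.** Let $G\subseteq V$, $z\in\mathcal X^k$, $u\in\{0,1,*\}^k$ and $r\in\{0,\dots,k\}$. Say that $g$ *passes* $(z,u,r)$ if $u_i=1-g(z_i)$ for at most $r$ indices $i$. Let $N(z,u,r)$ be the number of restrictions to $W$ of the members of $G$ that pass. Set
$$\Phi(G,W)=\mathbb E\log\bigl(1+N(z,u,r)\bigr),\qquad \operatorname{gain}(x)=\Phi(G,Wx)-\Phi(G,W).$$
Here $z\sim\mathcal D^k$, the variables $u,r$ are uniform and independent, and $Wx$ is $W$ with $x$ appended.

The potential is nondecreasing in $G$ and $W$. It lies in $[0,\log(1+(|W|+1)^d)]$, and gains lie in $[0,1]$. It depends on $\mathcal D$ only through the law of the label vector $(g(x))_{g\in G}$. Changing this law by $\xi$ in $\ell_1$ changes every gain by at most $k\xi$.

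**Lemma 5.3.** Let $\rho\in(0,1)$ and $s=\rho/(14d)$. There are $k$ and $\kappa>0$, depending only on $d$ and $\rho$, with the following property. Let $\nu\le\mathcal D$ and $|W|\le K$, and suppose that $G\subseteq V$ contains a $(\nu,s)$-cover of every cell of $(V,W)$. If $(V,W)$ is not $(\nu,\rho)$-settled, then
$$\int\operatorname{gain}\,d\nu\ge\frac{\kappa}{\sqrt{K+1}}.$$

*Proof.* Let $h\in V$ witness that the pair is not settled. Let $n(a)$ count the cells that contain a hypothesis within $\nu$-distance $a$ of $h$. Then $n(0)\ge1$ and $n(14ds)\le(K+1)^d$. So some $a\in\{0,7s,\dots,(2d-1)7s\}$ satisfies
$$n(a+7s)\le\sqrt{K+1}\;n(a).$$

Take a cell $U$ counted by $n(a)$, and $f\in U$ with $\nu(f,h)\le a$. The set $\{g\in U:\nu(g,h)\le a+3s\}$ is nonempty and lies within distance $\rho$ of $h$, so it is not $s$-isolated in $U$. Since $\nu\le\mathcal D$, some $f'\in U$ has $a+3s<\nu(f',h)\le a+4s$. Approximating $f$ and $f'$ by the cover gives $g_U,g'_U\in G\cap U$, both within distance $a+5s$ of $h$, with $\nu(g_U,g'_U)>s$.

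Let $Y(x)$ count the cells $U$ of this kind with $g_U(x)\ne g'_U(x)$. Then $Y\le n(a)$ and $\int Y\,d\nu\ge s\,n(a)$.

Draw $z\sim\mathcal D^k$. Set $u_i=h(z_i)$ with probability $\nu(z_i)/\mathcal D(z_i)$, and $u_i=*$ otherwise. By Fact 2.3(a), if $k$ is large enough then with probability at least $1/2$,
$$\left|\tfrac1k\#\{i:u_i=1-g(z_i)\}-\nu(g,h)\right|\le s\quad\text{for all }g\in\mathcal H.$$
In particular, with probability at least $1/2$ over $z$, some $u$ has this property.

For such a $u$ and $r=\lfloor k(a+6s)\rfloor$, all the $g_U,g'_U$ pass, and every passing hypothesis is within distance $a+7s$ of $h$. Thus $N=N(z,u,r)$ satisfies $n(a)\le N\le n(a+7s)$. Appending $x$ increases $N$ by at least $Y(x)$, and so increases $\log(1+N)$ by at least $Y(x)/(4N)$. The $\nu$-integral of this increase is at least $s/(4\sqrt{K+1})$. All other terms of the gain are nonnegative, so we may take $\kappa=s/(8\cdot3^k(k+1))$. ∎

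### 5.2 Predicting the trace on a block

**Lemma 5.4.** Let $\mathcal Q$ be a family of subsets of a finite set, with VC dimension at most $v$. Let $V_1,\dots,V_r$ be distinct subsets of the ground set. There is a deterministic rule that predicts $Q\cap V_i$ from $(Q\cap V_j)_{j\ne i}$ and, for every $Q\in\mathcal Q$, errs for at most $8v\log_2(wr+1)+16$ indices $i$. Here $w$ is as in Fact 2.4.

*Proof.* Apply Fact 2.4 repeatedly to the traces of $\mathcal Q$ on $V_i$, removing one trace each time. This orders the traces so that each trace $A$ differs from every later trace on a set $E_i(A)\subseteq V_i$ of size at most $w$.

Fix a prior $\pi$ on $\mathcal Q$. Let *step $i$* replace the current set by a draw from $\pi$ conditioned on having the same traces on all $V_j$ with $j\ne i$. This step is reversible with respect to $\pi$. Let $p_i$ be the probability that it changes the trace on $V_i$ when started from $\pi$. This is also the error probability of posterior sampling at index $i$.

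Draw $Q\sim\pi$ and an independent uniform subset $J\subseteq[r]$. Apply the steps in $J$ in a uniformly random order to obtain $Q'$. The pair $(Q,Q')$ is exchangeable, and its traces on $V_i$ differ with probability $p_i/2$. Hence the trace of $Q'$ is strictly later with probability $p_i/4$. The set
$$J'=\{i:\ Q\text{ and }Q'\text{ differ on }E_i(Q\cap V_i)\}$$
therefore satisfies $J'\subseteq J$ and $\mathbb E|J'|\ge\frac14\sum_ip_i$.

Given $Q$, the set $J'$ is determined by the restriction of $Q'$ to at most $wr$ fixed elements. It has at most $(wr+1)^v$ possible values. A fixed set of size $a$ lies in $J$ with probability $2^{-a}$, so
$$\Pr[|J'|\ge a]\le(wr+1)^v2^{-a},\qquad \mathbb E|J'|\le v\log_2(wr+1)+2.$$

Thus every prior admits a rule with at most $4v\log_2(wr+1)+8$ expected errors. By the minimax theorem, one randomized rule achieves this for every $Q$. Outputting its most likely prediction at most doubles the bound. ∎

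We fix such a rule for each unordered collection of blocks. If the new block is among the given ones, the rule copies its trace. On inconsistent input it returns $\emptyset$.

## 6 Serving Many Students from a Small Sample

Fix $d$, $\alpha$ and an integer $L\ge1$. In Sections 6 and 7, constants and $O(\cdot)$ may depend on these three quantities only. Set
$$\lambda=C_1\log\frac{2T}{\beta\delta\varepsilon},\qquad \Lambda=\left\lceil\frac{\lambda^{C_2}}{\varepsilon^2}\right\rceil,\qquad M=\left\lceil T^{2^{-L-1}}\right\rceil,\qquad m_\ell=\Lambda M^{2^\ell}.$$
Then $m_{L+1}\ge T$ and $m_{\ell+1}/m_\ell^2=1/\Lambda$.

All other constants are chosen first, and none depends on $\tau$. We then take $\tau$ to be a sufficiently small constant, $C_2\ge4$ sufficiently large, and finally $C_1$ sufficiently large. By Hoeffding's inequality, an average of at least $m_0$ independent bounded variables is then within any of our constant tolerances of its mean, except with probability $e^{-\lambda}$. A *chunk* is a constant number of examples of $S$ that have not been read before.

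We need two procedures. Each takes $m$ inputs, with $m_\ell\le m=O(m_\ell)$, and returns one output per input.

- $\mathrm{Isolate}_\ell$ has inputs $V\subseteq\mathcal H$. An output is a list of subsets of $V$. It is *correct* if it contains every $s$-isolated subset of $V$.
- $\mathrm{Estimate}_\ell$ has inputs $G\in\mathcal H^b$, and its examples are i.i.d. from a distribution $P$ on $(\mathcal X\times\{0,1\})\cup\{\bot\}$. Let $P_G$ be the law of $((g(x))_{g\in G},y)$, with $\bot$ kept as $\bot$. An output is a probability vector. It is *correct* if it is within $\xi$ of $P_G$ in $\ell_1$.

Both procedures have the same recursive form. At level $0$, each input is served from its own chunk. At level $\ell\ge1$:

1. Each of $m_{\ell-1}$ teachers draws a constant number $r$ of inputs, uniformly and independently.
2. The procedure at level $\ell-1$ is run on these $rm_{\ell-1}$ inputs, with a smaller tolerance $\xi'$.
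3. Using its $r$ input–output pairs, each teacher proposes a vector for every input.
4. The output for an input is computed from a histogram of the average proposal.

**Lemma 6.1.** For all constants $s,\xi,b$, the two procedures can be implemented in this form so that all lists and proposals have $O(1)$ entries. Except with probability $O(e^{-\lambda})$, all but a $\xi$ fraction of the outputs are correct.

*Proof.* We use induction on $\ell$.

*Isolate.* At level $0$, output all unions of the cells of $V$ with respect to the chunk. With probability at least $1-\xi/2$ the chunk is an $s$-net, and then every $s$-isolated set is such a union. Apply Hoeffding's inequality.

For $\ell\ge1$, fix for the analysis an $s$-net $z^*$ of constant length $k$. Let $\mathcal Q$ consist of all sets $\{h\in\mathcal H:h|_z\in J\}$ with $z\in\mathcal X^k$ and $J\subseteq\{0,1\}^k$. It has at most $2^{2^k}(r+1)^{kd^*}$ traces on any $r$ hypotheses, so its VC dimension is $O(1)$. Let $\mathcal Q^*$ be the at most $2^{2^k}$ members defined by $z^*$. Every $s$-isolated subset of every $V$ equals $Q\cap V$ for some $Q\in\mathcal Q^*$.

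A teacher tries every way of choosing some of its $r$ inputs and one set from the list of each. For each choice, it applies the rule of Lemma 5.4 for $\mathcal Q$ to the new input $V$. It proposes the indicator vector of the resulting $O(1)$ subsets of $V$. The output list consists of the sets with histogram value at least $1/2$, and there are $O(1)$ of these.

Fix $Q\in\mathcal Q^*$. The *ideal choice* for $Q$ uses exactly those inputs $V_i$ in which $Q\cap V_i$ is $s$-isolated, together with these traces. Draw one further input $V$. By Lemma 5.4 and the symmetry of the $r+1$ draws, the probability that $Q\cap V$ is isolated and the ideal choice mispredicts it is $O((\log r)/r)$.

Take $r$ so that the sum of these probabilities over $\mathcal Q^*$ is at most $\xi/12$. The ideal choices of different teachers are independent. By Hoeffding's inequality, they miss an isolated set on at most a $\xi/6$ fraction of the teacher–input pairs.

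A teacher whose $r$ lists are correct tries every ideal choice. With $\xi'=\xi/(6r)$, at most a $\xi/6$ fraction of teachers hold an incorrect list. So proposals miss an isolated set on at most a $\xi/3$ fraction of the pairs. For all but a $\xi$ fraction of inputs, at least two thirds of the teachers propose every isolated set, and the output is correct.

*Estimate.* At level $0$, output the empirical law on a sufficiently large chunk and apply Hoeffding's inequality.

For $\ell\ge1$, put $\xi'=\xi^2/24$. For a sequence $Z$ of $k$ elements of $(\mathcal X\times\{0,1\})\cup\{\bot\}$, let $Z_G$ be the corresponding empirical law. Call $\|Z_G-P_G\|_1$ its loss on $G$. For a large constant $k$, drawing $Z\sim P^k$ shows that some $Z^*$ has average loss at most $\xi'$ over all inputs.

A teacher with pairs $(G_i,\hat p_i)$ chooses $Z$ minimizing $\sum_i\|Z_{G_i}-\hat p_i\|_1$, and proposes $Z_G$. The loss functions have at most $(2(rb+1)^{d^*}+1)^k$ restrictions to $r$ inputs. By Fact 2.3(a) and Hoeffding's inequality, for large $r$ the uniform deviation between sample loss and average loss, averaged over teachers, is at most $2\xi'$.

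By induction, the average of $\|\hat p_i-P_{G_i}\|_1$ is at most $3\xi'$. Comparing each teacher with $Z^*$ bounds the average loss of the teachers by $\xi'+4\xi'+6\xi'$. By convexity, the same bound holds for the average proposal. The histogram adds at most $\xi'$ when $\tau$ is small. We output an $\ell_1$-nearest probability vector, which at most doubles the loss. The average error is at most $24\xi'=\xi^2$, and Markov's inequality applies. ∎

## 7 A Predictor for a Finite Horizon

The main routine takes *tasks* $V_1,\dots,V_m\subseteq\mathcal H$, with $m_\ell\le m=O(m_\ell)$, and a constant $\eta$. It maintains lists $\Gamma_j\subseteq V_j$ and *flags* some queries. Its aim is that most $\Gamma_j$ cover $V_j$ on the part of $\mathcal D$ that would not be flagged.

At level $0$, each task reads a chunk that is an $\eta$-net with probability at least $1-\eta/2$. Its list contains the first member of each nonempty cell. Nothing is flagged.

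At level $\ell\ge1$, take $s,k,\kappa$ from Lemma 5.3 with $\rho=\eta/3$. Set
$$\theta=\frac{\eta\kappa}{100\sqrt{K+1}},\qquad\eta'=\min\left\{s,\frac{\eta}{10\cdot2^K}\right\},$$
where the constant $K$ is so large that $K\theta/4>\log(1+(K+1)^d)$.

Flagged rounds are collected into *batches*, one per *epoch*. A *seed* consists of a task index $j$ and $K$ orderings of $[T]$. Given completed batches $B_1,\dots,B_e$, a seed determines a pair $(V_j,W)$. The $a$-th point of $W$ is the query of the round that comes first in $B_a$ under the $a$-th ordering.

> **Algorithm 1: $\mathrm{Cover}_\ell(V_1,\dots,V_m;\eta)$ for $\ell\ge1$**
>
> Create $m_{\ell-1}$ helpers with independent uniform seeds and empty lists $G_i$. In each epoch:
>
> 1. For each task $j$, create a student whose seed has index $j$ and fresh uniform orderings. Run $\mathrm{Isolate}_\ell$ with parameters $s,\eta'$ on all cells of all students. Let $\Gamma_j$ contain the first member of each nonempty set returned for student $j$.
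> 2. Discard the previous child instance and its descendants. Start a child $\mathrm{Cover}_{\ell-1}$ with parameter $\eta'$ on all cells of all helpers.
> 3. Now and whenever the child changes its lists, add the lists for helper $i$'s cells to $G_i$. Then run $\mathrm{Estimate}_{\ell-1}$ on the $G_i$ with $\xi=\theta/(2k+2)$. Let $\operatorname{score}(x)$ be the average gain of the helpers, computed from the estimated laws.
> 4. When a query $x$ is presented, test $\operatorname{score}(x)$ against $2\theta$. If the test is positive, flag $x$ and add its round to the open batch $B$.
> 5. After every round, test $|B|/m$ against $2$. If the test is positive, complete the batch and begin a new epoch.

Lists passed to Estimate are padded to a fixed constant length. If an instance and one of its descendants complete batches in the same round, the descendant is simply discarded. If any instance completes $K$ batches, the whole predictor *halts* and answers $0$ from then on.

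> **Algorithm 2: The predictor**
>
> Put $\eta=\alpha/(15(L+1))$. For $\ell=0,\dots,L$, *layer $\ell$* runs its own $\mathrm{Cover}_\ell$ on $m_\ell$ copies of $\mathcal H$, with parameter $\eta$.
>
> *Choosing voters.* Initially, and after any instance in layer $\ell$ begins an epoch, run $\mathrm{Estimate}_\ell$ with $\xi=\eta$ on the layer's $m_\ell$ lists. Before this call uses an example $(x,y)$, each active instance of positive level in the layer tests its $\operatorname{score}(x)$ against its $4\theta$. If any test is positive, the example is replaced by $\bot$. Voter $j$ is the member of $\Gamma_j$ with least estimated error, or a fixed hypothesis if $\Gamma_j$ is empty.
>
> *Answering $x$.* For $\ell=L,L-1,\dots,0$, present $x$ to all active instances in layer $\ell$. If none flags it, test the average vote of this layer on $x$ against $1/2$, answer with the result, and stop.

Layer $0$ answers every query that reaches it. Drawing a round's noise before its query arrives defines the hypothesis $h_t$.

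**Theorem 7.1.** For all $d\ge1$ and $\alpha,c\in(0,1/2)$ there is a constant $C$ with the following property. For every class of VC dimension at most $d$, every $T$, and all $\beta,\varepsilon,\delta\in(0,1/2)$, there is an $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate predictor with horizon $T$ and sample size
$$n\le C\,T^c\,\varepsilon^{-2}\log^C\frac1{\beta\delta\varepsilon}.$$

We first count the releases. We then prove privacy, because the accuracy proof needs the helpers' seeds to remain secret. Declare the negative outcomes of the tests in steps 4 and 5 to be free, and all other outcomes non-free.

**Lemma 7.2.** On any data, there are $O(1)$ instances, epochs and procedure calls. All lists have size $O(1)$, and $O(m_0)$ examples are read. Step 5 has $O(1)$ non-free outcomes. Every other release averages over $m_\ell$ helpers, teachers or voters for some $\ell$, and these releases have $O(m_{\ell+1})$ non-free outcomes.

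*Proof.* Each instance has at most $K$ epochs and one child per epoch. With Lemma 6.1, this gives the first three claims by induction on the level.

Since noise is bounded, a batch never exceeds $3m$ rounds. An instance at level $\ell+1$ therefore flags $O(m_{\ell+1})$ queries, using $m_\ell$ helpers. The voters of layer $\ell$ answer $O(m_{\ell+1})$ queries, because these were flagged by layer $\ell+1$ or, for $\ell=L$, because $T\le m_{L+1}$. A procedure call at level $\ell+1$ makes $O(m_{\ell+1})$ histograms over $m_\ell$ teachers. Finally, there are $O(m_0)$ tests on examples. ∎

**Lemma 7.3 (Privacy).** Consider two executions that differ in one example, in one challenge query, or in one helper's seed. The joint laws of the adversary's view and the batches, with the challenge round omitted, are $(\varepsilon/\lambda,e^{-\lambda/2})$-close. In the third case this holds for any fixed history before the helper's instance starts, and any fixed seeds of the other helpers of that instance.

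*Proof.* Give the two executions the same randomness for the adversary, for the teachers' draws, and for all seeds other than a differing one. By a *record* we mean a chunk, task, student, helper, teacher, voter, or individual input or output of a procedure call.

We *mark* records that may depend on the differing item.

- A chunk or helper that contains the item is marked.
- For a challenge query, consider each batch that was open in that round and is later completed. Mark a student or helper that uses this batch if its ordering puts the challenge round before every other round of the batch. We do this whether or not the challenge was flagged.
- A record computed from a marked record is marked, unless the dependence passes only through visible releases, defined next.

A release is *hidden* if it is made for the challenge query, for a marked input, or for an example in a marked chunk. Every other release is *visible*. A hidden outcome affects only marked records, the withheld answer, and whether the challenge round belongs to a batch. Draw the noise for hidden releases from a separate tape, and fix that tape too.

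Given the visible outcomes so far, the two executions agree on the adversary's view, the schedule of epochs and calls, the marks, and all unmarked records. The numbers of inputs also agree, since empty cells are counted as inputs. It suffices to compare the sequences of visible outcomes.

*Few records are marked.* A completed batch has at least $m$ rounds besides the challenge. Each of the $O(m)$ orderings used for it is independent of the batch, and puts the challenge first with probability at most $1/m$. This creates $O(\lambda)$ marks, except with probability $O(e^{-\lambda})$.

Teachers and helpers make $O(N)$ independent uniform draws from a population of size $N$. So each marked member is drawn $O(\lambda)$ times, except with probability $e^{-\lambda}$. In every other operation, one record marks $O(1)$ others. When a seed differs, the other helpers of that instance are never marked, so their seeds need not be random.

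By Lemma 7.2 there are $O(1)$ stages of propagation. Hence at most $\Delta=\lambda^{O(1)}$ records are marked, except with probability $O(\Delta e^{-\lambda})$. The exponent in $\Delta$ does not depend on $C_1$ or $C_2$. Stop both executions if this bound is exceeded.

*Each visible release is insensitive.* In an average over $m_\ell$ records, the two executions differ in $O(\Delta)$ coordinates, by $O(\Delta/m_\ell)$ in total. If a histogram coordinate is zero in one execution, it is at most $\tau$ in the other, and both report zero. Comparing the remaining noise with unconditioned Laplace noise shows that the two laws are $(\varepsilon_t,\delta_0)$-close with
$$\varepsilon_t=O(\lambda\Delta/m_\ell),\qquad\delta_0=O(\Delta e^{-\lambda}).$$
In step 5 the batch sizes differ by at most one, so $\varepsilon_t=O(\lambda/m_0)$.

By Lemma 7.2, the sum of $\varepsilon_t^2$ over non-free outcomes, and also each single $\varepsilon_t^2$, is at most
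$$O\Bigl(\lambda^2\Delta^2\sum_{\ell=0}^L\frac{m_{\ell+1}}{m_\ell^2}\Bigr)=O\Bigl(\frac{\lambda^2\Delta^2}{\Lambda}\Bigr)\le\frac{\varepsilon^2}{400\lambda^4}$$
for large $C_2$. There are $O(\Lambda T)$ releases in all. Lemma 2.7, together with the stopping probability, gives $(\varepsilon/\lambda,\,O(\Lambda T\Delta e^{-\lambda}))$-closeness. The second parameter is at most $e^{-\lambda/2}$ for large $C_1$. ∎

We turn to accuracy. Below, *with high probability* means except with probability $O(\lambda e^{-\lambda/2})$. There are $O(1)$ procedure calls, each reading fresh examples, so all of them satisfy Lemma 6.1 with high probability. In that case, at all times and for all $x$,
$$\bigl|\operatorname{score}(x)-\text{average true gain of the helpers at }x\bigr|\le(k+1)\xi=\theta/2.\tag{1}$$

We take $\tau\le\theta$ for every instance. A flagged query then has score at least $\theta$, and a query that is presented but not flagged has score below $3\theta$.

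**Lemma 7.4 (Progress).** With high probability the predictor does not halt.

*Proof.* Fix an epoch of an instance. By (1), each query $x$ in its batch had average gain at least $\theta/2$ when it was flagged.

Let $G^-\subseteq G\subseteq G^+$ be a helper's lists at the start of the epoch, when $x$ was flagged, and at the end. By monotonicity,
$$\Phi(G^+,Wx)-\Phi(G^-,W)\ge\Phi(G,Wx)-\Phi(G,W).$$

The orderings for this epoch have not been used before it ends, so the helpers receive independent uniform members of the batch. By Hoeffding's inequality, their average potential rises by at least $\theta/4$ with high probability. This cannot happen $K$ times, by the choice of $K$. ∎

Call $x$ *quiet* for an instance if its score is below the corresponding $5\theta$ in that instance and in every active descendant. Instances at level $0$ impose no condition.

**Lemma 7.5 (Covers).** With high probability, the following holds throughout the lifetime of every instance. For every $\nu\le\mathcal D$ supported on its currently quiet points, $\Gamma_j$ is a $(\nu,\eta)$-cover of $V_j$ for all but an $\eta$ fraction of $j$.

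*Proof.* At level $0$ this follows from the net property and Hoeffding's inequality. Let $\ell\ge1$ and assume the claim for the child.

*Most helpers are settled.* A point that is quiet for the instance is quiet for its child. Each helper has at most $2^K$ cells. Hence, for all but an $\eta/10$ fraction of helpers, $G_i$ contains a $(\nu,s)$-cover of every cell.

By (1), the average gain is at most $6\theta$ on the support of $\nu$. By Lemma 5.3, the fraction of helpers that have these covers and are not $(\nu,\eta/3)$-settled is at most
$$6\theta\sqrt{K+1}/\kappa=0.06\,\eta.$$
In total, at most an $\eta/5$ fraction of helpers are not $(\nu,\eta/3)$-settled.

*A constant number of measures suffices.* By Facts 2.2 and 2.3(b), $\mathcal H$ has a $(\mathcal D,\eta/15)$-cover $F$ of constant size. Group all measures $\nu\le\mathcal D$ by their distances between members of $F$, rounded down to multiples of $\eta/15$. Let $\mathcal N$ contain one measure from each group. Then $|\mathcal N|=O(1)$, and every $\nu\le\mathcal D$ has a representative $\nu'\in\mathcal N$ with
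$$|\nu(g,h)-\nu'(g,h)|\le\eta/3\quad\text{for all }g,h\in\mathcal H.\tag{2}$$

*Students resemble helpers.* Condition on the history before the instance starts, which fixes its tasks. Fix an epoch and $\nu'\in\mathcal N$. The batches completed before this epoch define a predicate on seeds, namely whether the seed's pair $(V_j,W)$ is $(\nu',2\eta/3)$-settled.

By Lemma 7.3, this predicate is the output of a $(1/\lambda,e^{-\lambda/2})$-private algorithm whose records are the helpers' i.i.d. seeds. By Fact 2.5, with high probability its mean over the helpers is within $\eta/10$ of its mean for a uniform seed. There is one student per task, each with fresh orderings. By Hoeffding's inequality, the mean over students is also within $\eta/10$ of this value. Take a union bound over epochs and $\mathcal N$.

Now apply (2) to the helpers, pass to the students, and apply (2) again. At most a $2\eta/5$ fraction of students are not $(\nu,\eta)$-settled. At most an $\eta/10$ fraction have a cell on which Isolate is incorrect. For every other student, $\Gamma_j$ is a $(\nu,\eta)$-cover. ∎

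*Proof of Theorem 7.1.* Choose $L$ with $2^{-L-1}\le c/2$. By Lemma 7.2, the sample size is $O(m_0)=O(T^{c/2}\lambda^{C_2}\varepsilon^{-2})$, which is within the stated bound. Privacy follows from Lemma 7.3.

For accuracy, assume the conclusions of Lemmas 6.1, 7.4 and 7.5. For large $C_1$ they hold with probability at least $1-\beta$.

Fix a round and a layer. Let $\nu(x)$ be $\mathcal D(x)$ times the probability that an example at $x$ survives the tests used to choose the layer's current voters. The layer's scores have not changed since that choice. So $\nu$ is supported on quiet points, and $\nu(x)=\mathcal D(x)$ whenever all scores of $x$ are below their $3\theta$. The latter holds for every point that this layer can answer.

For all but a $2\eta$ fraction of $j$, the list $\Gamma_j$ has a member within $\nu$-distance $\eta$ of $f^\star$, and all its $\nu$-errors are estimated within $\eta$. Such a voter has $\nu$-error at most $3\eta$. The average $\nu$-error of the voters is therefore at most $5\eta$.

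A wrong answer requires at least $2/5$ of the voters to be wrong. By Markov's inequality, the points that this layer answers wrongly have $\mathcal D$-mass at most $15\eta$. Summing over the $L+1$ layers gives $\mathcal D(h_t,f^\star)\le\alpha$. ∎

## 8 Everlasting Prediction

After polynomially many rounds in $1/\gamma$, the stream contains enough legitimate queries to sustain a plain noisy vote. Theorem 7.1 carries the predictor to that point. From there we follow the relabeling approach of [BNS15, NNSY23, Ste24].

**Theorem 8.1.** For all $d\ge1$ and $\alpha,c\in(0,1/2)$ there is a constant $C$ with the following property. For every class of VC dimension at most $d$, every $\gamma\in(0,1]$, and all $\beta,\varepsilon,\delta\in(0,1/2)$, there is an $(\varepsilon,\delta)$-private predictor that is $(\alpha,\beta)$-accurate in the everlasting setting with rate $\gamma$, with sample size
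$$n\le C\,\gamma^{-c}\,\varepsilon^{-3}\log^C\frac1{\beta\delta}.$$

*Proof.* **Construction.** Phase $i\ge0$ lasts $T_i=2^iT_0$ rounds, where
$$T_0=\left\lceil C'(\gamma\varepsilon)^{-3}\log^{C'}\frac1{\beta\delta}\right\rceil$$
and $C'$ is a large constant depending on $d$ and $\alpha$.

Answer phase $0$ by Theorem 7.1, with exponent $c/3$ and parameters $(\alpha,\beta/2,\varepsilon/2,\delta/10)$. Reserve a further $n'=\lceil C''\varepsilon^{-1}\log(T_0/\beta)\rceil$ examples, for a large constant $C''$. The total sample size is within the stated bound.

*Retain* each reserved example and each query independently with probability $p=\varepsilon/120$. Let $S_0$ be the retained examples. At the end of phase $i$, let $U_i$ be its retained queries and do the following.

1. Draw a restriction of $\mathcal H$ to the points of $S_i$ and $U_i$, with probability proportional to $\exp(-\#\{\text{errors on }S_i\})$. Let $S_{i+1}$ be $U_i$ labeled by this restriction.
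2. Split phase $i$ into $q_i$ time windows of nearly equal length. For each window, take the first hypothesis consistent with that window's examples in $S_{i+1}$.
3. Answer phase $i+1$ by testing the average vote of these hypotheses against $1/2$, with $\tau=1/10$ and $\lambda$ a large multiple of $\log(T_i/\delta)$.

By Lemma 2.7, some $q_i=\sqrt{T_i}\,\operatorname{polylog}(T_i/\delta)$ makes the answers of phase $i+1$ $(1,\delta/100)$-private with respect to changing one of these hypotheses.

**Accuracy.** Put $f_0=f^\star$, and let $f_{i+1}\in\mathcal H$ realize the restriction drawn at the end of phase $i$. The retained legitimate queries are i.i.d. from $\mathcal D$. Since $\gamma\varepsilon\ge T_0^{-1/3}$, each window of phase $i$ contains in expectation at least $T_i^{1/6}/\operatorname{polylog}(T_i/\delta)\ge2T_i^{1/7}$ of them.

By Chernoff's bound and Fact 2.3(b), except with probability $\beta/8$, we have $|S_0|\ge pn'/2$ and every window contains an $(\alpha/10)$-net of at least $T_i^{1/7}$ such points.

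The restriction of $f_i$ has weight one in step 1. Put $\beta_i=\beta2^{-i}/16$. By Fact 2.2, except with probability $\beta_i$, the hypothesis $f_{i+1}$ makes at most $d\log(|S_i|+T_i+1)+\log(1/\beta_i)$ errors on $S_i$. Apply Fact 2.3(b) to the $N_i$ i.i.d. points in $S_i$. Except with a further probability $\beta_i$,
$$\mathcal D(f_i,f_{i+1})=O\left(\frac{d\log(|S_i|+T_i)+\log(1/\beta_i)}{N_i}\right).$$

Here $N_0\ge pn'/2$, and $N_i\ge T_{i-1}^{1/7}$ for $i\ge1$. For large $C''$ and $C'$, these distances sum to at most $\alpha/10$. Every voting hypothesis then has error at most $\alpha/5$. A wrong answer requires $2/5$ of them to be wrong, so the error after phase $0$ is always at most $\alpha/2$. The failure probabilities sum to less than $\beta$.

**Privacy.** Let $z$ be a query in phase $i$. Compare the execution in which $z$ is retained with the one in which it is not. There are three differences.

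- In the draw at the end of phase $i$, each restriction to the other points has one or two extensions to $z$, each of the same weight. Its probability changes by a factor of at most $2$.
- Given that restriction, and for either label of $z$, one voting hypothesis of phase $i+1$ changes.
- In the next draw, the total weight of each restriction to the other points is multiplied by a number in $[1/e,2]$. Its probability changes by a factor of at most $2e$.

Afterwards $z$ is never used. By composition, the two views are $(\log30,\delta/10)$-close. The same bound holds for a reserved example, where only the third difference occurs. It also holds for an adaptively chosen challenge, since the executions agree until then.

Let $P_0$ and $P_1$ be the laws of the view without and with retention. The actual law is $P=(1-p)P_0+pP_1$, and for every event $E$,
$$(1-p)P_0(E)\le P(E)\le(1+29p)P_0(E)+\delta/10.$$
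Thus $P$ is $(\varepsilon/4,\delta/10)$-close to $P_0$.

To replace an item $z$ by $z'$, first disable its retention. Then replace it in the input of the phase-$0$ predictor, at cost $(\varepsilon/2,\delta/10)$. Finally enable the retention of $z'$. The three steps give $(\varepsilon,\delta)$-closeness. ∎

## 8 Discussion and Future Directions

For every VC class, adaptive injections have only a subpolynomial cost in private prediction, even when the queries are protected. Several questions remain.

**Polylogarithmic bounds.** Each additional level halves the exponent of $T$, but asks the level below for finer covers of more sets. The constants therefore grow too quickly for this recursion to give $\operatorname{polylog}T$. We do not know whether such a bound holds for adaptive streams with query privacy.

**Dependence on the dimension.** Section 6 uses the dual VC dimension, and Lemma 5.3 loses a factor exponential in $k$. It would be interesting to obtain sample size $\operatorname{poly}(d,1/\alpha)\,\gamma^{-c}$ for every fixed $c>0$.

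**Noise and computation.** We assumed noiseless labels and allowed the predictor to manipulate arbitrary subsets of $\mathcal H$. Agnostic guarantees, and efficient implementations for classes such as halfspaces, are natural next steps.
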